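\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[margin=1.05in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Simes}{\mathsf S}
\numberwithin{equation}{section}
\title{The Benjamini--Hochberg procedure under log-concave dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For jointly Gaussian statistics, Wei proved that the false discovery rate (FDR) of the Benjamini--Hochberg procedure vanishes with the nominal level $q$, uniformly in the number $m$ of tests. The argument rests on convexity, and we ask whether its conclusion holds for all log-concave joint laws. It does not, and we determine the correction that is needed. For valid $z$-tests whose null statistics are jointly log-concave, the worst-case FDR tends to zero if and only if $q\sqrt{\log m}\to0$. Thus $\sqrt{\log m}$ replaces the Benjamini--Yekutieli factor $\log m$, and nothing smaller will do. When the marginal laws are also unrestricted, a different exponent appears. At small levels the worst-case size of the Simes test is of order $q(\log m)^{3/4}$, up to a factor $(\log\log m)^{1/4}$. The upper bounds come from a maximal inequality for exceedance counts under log-concave measures, and the examples from truncating a partition function at many temperatures.
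\end{abstract}

\section{Introduction}\label{sec:intro}

Does the procedure of \citet{BH} owe its stability under Gaussian dependence to normality, or only to convexity? Suppose all $m$ null hypotheses are true. The FDR at level $q$ is then the probability that the statistic of \citet{Simes},
\[
 \Simes(P)=\min_{1\le r\le m}\frac{mP_{(r)}}{r},
\]
is at most $q$. Under arbitrary dependence this probability can reach $\min\{1,q\sum_{j\le m}j^{-1}\}$ \citep{Hommel}, which accounts for the logarithmic correction of \citet{BY}. For two-sided Gaussian tests, \citet{Wei} bounded it by $eq$ for every dimension and covariance. That proof uses the convexity of $-\log P_i$ as a function of the data, Pr\'ekopa's theorem, and the independence of orthogonal Gaussian projections. The first two ingredients are available for every log-concave law. This leads to the question whether
\begin{equation}\label{eq:question}
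 \lim_{q\downarrow0}\ \sup_{m\ge1}\ \sup_{X\text{ log-concave in }\R^m}\Prob\{\Simes(P)\le q\}=0 ,
\end{equation}
where $P_i$ is a valid one- or two-sided $p$-value computed from the coordinate $X_i$. The class contains Gaussian vectors, their restrictions to convex sets, uniform laws on convex bodies, and linear statistics of independent logistic, Laplace or uniform errors.

We show that \eqref{eq:question} is false. The double supremum equals one at every level, even for centrally symmetric densities and two-sided $z$-tests. Log-concavity nevertheless removes part of the logarithmic correction. For $z$-tests, the worst-case FDR tends to zero exactly when $q\sqrt{\log m}\to0$, and it tends to one when $q\sqrt{\log m}\to\infty$ (Theorem~\ref{thm:z}). The upper bound places no condition on the nonnull $p$-values.

The loss has the following source. In a Gaussian model, making one statistic more extreme can only lower the conditional probability of a symmetric convex set. Under a log-concave law that probability may fall and rise again. Pr\'ekopa's theorem still limits how often this happens, because every reversal must be paid for by an increase in the hazard rate of the null distribution. Section~\ref{sec:max} turns this observation into a maximal inequality. A range of $\ell$ logarithmic thresholds, over which the log hazard grows by $D$, costs a factor $\sqrt{\ell(1+D)}$ where a union bound costs $\ell$.

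What happens when the marginal laws are unrestricted as well? Near the endpoint of a bounded support $D$ can be of order $\ell$, and the maximal inequality then gives nothing. Bounded statistics are indeed worse. We construct exact tests whose size is at least $1-\exp\{-cq(\log m)^{3/4}\}$ at every level. At small levels the exponent $3/4$ is the correct one (Theorem~\ref{thm:general}). In particular,
\[
 \limsup_{q\downarrow0}\ \sup_{X\text{ log-concave in }\R^m}\frac{\Prob\{\Simes(P)\le q\}}{q}=(\log m)^{3/4+o(1)}\qquad(m\to\infty).
\]
We do not determine the exponent for unrestricted marginals at a fixed level.

Earlier bounds that avoid the harmonic factor assume positive dependence \citep{Sarkar,BY}, negative dependence \citep{CRW}, or joint normality \citep{ShangGuo,Zhang,LyuWang,Wei}. A log-concave vector need have none of these properties, and to our knowledge the harmonic bound was the best one available for this class. \citet{BlierWongWang} use log-concavity to improve thresholds for e-values, but their assumption concerns the law of a single e-value. The Gaussian counterexamples of \citet{Dobriban} and \citet{Lei} involve false nulls, and by Wei's theorem their FDR vanishes with $q$. In our examples every null is true and the FDR approaches one.

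\section{A maximal inequality for log-concave exceedance counts}\label{sec:max}

A random vector is \emph{log-concave} if it has a log-concave density on some affine subspace. The property is preserved by linear maps, independent products and conditioning on convex sets \citep{Prekopa,Borell}. We use Pr\'ekopa's theorem in the following form: if $X$ is log-concave and $f(x,v)$ is a bounded log-concave function, then $v\mapsto\E f(X,v)$ is log-concave. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

Test $i$ refers $X_i$ to a distribution function $F_i$ with a log-concave density. Its $p$-value is $1-F_i(X_i)$, or $F_i(X_i)$, or twice the smaller of the two. The test is \emph{valid} if $\Prob(P_i\le t)\le t$ for all $t\in[0,1]$, and \emph{exact} if $X_i$ has distribution function $F_i$. A \emph{$z$-test} has $F_i=\Phi$, the standard normal distribution function. We write $\bar\Phi=1-\Phi$.

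Consider first right-sided tests, and put $Y_i=-\log P_i$. This is a convex nondecreasing function of $X_i$ with values in $[0,\infty]$. For $b>0$ we have $\{Y_i>b\}=\{X_i>v_i(b)\}$, where $v_i(b)=F_i^{-1}(1-e^{-b})$ is increasing and concave. Define
\[
 \gamma_i(b)=-\log\{v_i(b+1)-v_i(b)\}.
\]
This nondecreasing function is a discrete version of the log hazard rate at tail probability $e^{-b}$. It grows at most linearly:
\begin{equation}\label{eq:lip}
 \gamma_i(b+s)-\gamma_i(b)\le s+1,\qquad b\ge1,\ s\ge0 .
\end{equation}
Indeed, $v_i'(b)=(e^b-1)^{-1}(F_i/F_i')(v_i(b))$, and $F_i/F_i'$ is nondecreasing because $F_i$ is log-concave. Hence $v_i'(b+s)\ge e^{-s}(1-e^{-b})v_i'(b)\ge e^{-s-1}v_i'(b)$, and integration over a unit interval gives \eqref{eq:lip}.

We call the positive integers \emph{scales}. The \emph{cost} to test $i$ of an interval of scales $I=\{b_0,\ldots,b_1\}$ is
\[
 \kappa_i(I)=\sqrt{|I|\,\{1+\gamma_i(b_1)-\gamma_i(b_0)\}} .
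\]

\begin{theorem}[Log-concave maximal inequality]\label{thm:max}
Let $X$ be log-concave in $\R^m$, with valid right-sided tests. For each $i$ let $\mathcal I_i$ be a finite family of disjoint intervals of scales, with union $\mathcal B_i$, and set
\[
 M_b=\frac{e^b}{m}\sum_{i:\,b\in\mathcal B_i}(Y_i-b)_+,\qquad
 B=\frac1m\sum_{i=1}^m\sum_{I\in\mathcal I_i}\kappa_i(I).
\]
Then $\Prob\{\max_bM_b\ge h\}\le CB/h$ for every $h>0$.
\end{theorem}

The score $M_b$ is a normalized soft-threshold Fisher statistic \citep{TFisher}. The idea of combining its convexity with Pr\'ekopa's theorem and a summation by parts is due to \citet[Theorem~2.1]{Wei}. In the Gaussian case every term left by the summation is nonpositive. Here those terms are controlled by the following estimate, which is proved in Appendix~\ref{app:seq}.

\begin{lemma}\label{lem:seq}
Let $g_0\le\cdots\le g_{\ell-1}\le g_0+D$. Call a positive sequence $\alpha(0),\ldots,\alpha(\ell)$ admissible if $e^{g_j}[1-\log\{\alpha(j+1)/\alpha(j)\}]$ is nonnegative and nondecreasing in $j$. Suppose that $\alpha,\alpha_0,\ldots,\alpha_{\ell-1}$ are admissible, $\alpha\le1$, and $\alpha\le\alpha_j\le2\alpha$ for every $j$. Then
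\[
 \sum_{j=0}^{\ell-1}\{\alpha_j(j+1)-\alpha_j(j)\}\le C\sqrt{\ell(1+D)} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Let $M_b^*=\max_{b'\le b}M_{b'}$, $M_0^*=0$ and $M^*=\max_bM_b$. These are convex functions of $X$, finite almost surely. The set $K=\{M^*\le2h\}$ is convex. Hence
\[
 f_b=\one_K\Big(2-\frac{M_b^*}{2h}\Big)
\]
is a log-concave function of $X$, and $\one_K\le f_b\le2\cdot\one_K$. Whenever the running maximum increases at $b$, it equals $M_b$. As in the pathwise proof of Doob's inequality \citep{Acciaio}, this gives $(M^*)^2\le2\sum_bM_b(M_b^*-M_{b-1}^*)$. Therefore
\begin{equation}\label{eq:doob}
 h^2\,\Prob(h\le M^*\le2h)\le4h\sum_b\E[M_b(f_{b-1}-f_b)] .
\end{equation}

Fix a test $i$ and an interval $I=\{b_0,\ldots,b_1\}\in\mathcal I_i$. Put $u_b(t)=e^t\,\E[f_b\one\{Y_i>t\}]$, which is at most $2$ by validity. Since $(Y_i-b)_+=\int_0^\infty\one\{Y_i>b+s\}\,ds$, the pair $(i,I)$ contributes $m^{-1}\int_0^\infty e^{-s}\Sigma(s)\,ds$ to the sum in \eqref{eq:doob}, where
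\[
 \Sigma(s)=\sum_{b\in I}\{u_{b-1}(b+s)-u_b(b+s)\}
 \le2+\sum_{b=b_0}^{b_1-1}\{u_b(b+1+s)-u_b(b+s)\}.
\]
Set $\ell=b_1-b_0$, $t_j=b_0+s+j$ and $g_j=\gamma_i(t_j)$. Define
\[
 \alpha(j)=e^{t_j}\Prob(K\cap\{Y_i>t_j\}),\qquad \alpha_{j'}(j)=u_{b_0+j'}(t_j).
\]
If $\alpha$ vanishes at some index, all these sequences vanish from that index on. The affected terms are nonpositive and we omit them.

The remaining initial segments are admissible. To see this, let $f$ be $\one_K$ or one of the $f_b$. By Pr\'ekopa's theorem, $v\mapsto\log\E[f\one\{X_i>v\}]$ is concave, and it is nonincreasing. The quantity in the definition of admissibility is minus the slope of its chord over $[v_i(t_j),v_i(t_{j+1})]$.

By \eqref{eq:lip}, Lemma~\ref{lem:seq} applies with $D=\gamma_i(b_1)-\gamma_i(b_0)+s+1$, so $\Sigma(s)\le C(1+s)\kappa_i(I)$. Integrating in $s$ and summing over $(i,I)$ turns \eqref{eq:doob} into $\Prob(h\le M^*\le2h)\le CB/h$. Add these bounds for $h,2h,4h,\ldots$.
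\end{proof}

\subsection{A global-null Simes bound}\label{sec:reduce}

Two reductions connect the theorem to the Simes test. First, at the price of doubling $m$ and $q$ we may assume that all tests are right-sided. A left-sided test is a right-sided test of $-X_i$. A two-sided $p$-value is the smaller of $\min\{1,2(1-F_i(X_i))\}$ and $\min\{1,2F_i(X_i)\}$. These are right-sided $p$-values for $X_i$ and $-X_i$, whose reference laws are conditioned on exceeding their medians. They are valid because they are at least $P_i$. Listing each one-sided test twice, we obtain $2m$ right-sided tests of a log-concave vector, with Simes statistic at most $2\Simes(P)$.

Second, a rejection forces a large count at some scale. For right-sided tests and $q\le e^{-3}$, put
\[
 h=\frac1{e^2q},\qquad L=2+\log m,\qquad \mathcal L=\mathbb Z\cap[\log h,\ \log h+L-1].
\]
The set $\mathcal L$ consists of at most $L$ scales. If $P_{(r)}\le qr/m$, choose the integer $b$ with $b+1<\log\{m/(qr)\}\le b+2$. This shows that
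\begin{equation}\label{eq:count}
 \Simes(P)\le q\quad\Longrightarrow\quad
 \#\{i:Y_i>b+1\}\ge hme^{-b}\ \text{ for some }b\in\mathcal L .
\end{equation}

\begin{corollary}[Simes bound for $z$-tests]\label{cor:simes}
For valid $z$-tests of a log-concave vector in $\R^m$, $m\ge2$,
\[
 \Prob\{\Simes(P)\le q\}\le Cq\sqrt{\log m},\qquad q>0 .
\]
\end{corollary}

\begin{proof}
We may assume that $q$ is small and that the tests are right-sided, with normal or half-normal reference laws. The normal hazard at $v\ge0$ is of order $1+v$, so $\gamma_i(b)=\frac12\log b+O(1)$ for $b\ge1$. Split $\mathcal L$, from left to right, into intervals of lengths $1,2,4,\ldots$, the last possibly shorter. Each has $b_1\le2b_0$, and hence cost at most $C\sqrt{|I|}$. Thus $B\le C\sqrt L$. By \eqref{eq:count}, a rejection implies $\max_bM_b\ge h$.
\end{proof}

The same proof covers any reference law for which $\gamma_i(2b)-\gamma_i(b)$ is bounded, such as the logistic and Laplace laws.

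\section{The threshold for FDR consistency}\label{sec:z}

At level $q$, BH rejects the $R$ smallest $p$-values, where $R$ is the largest $r$ with $P_{(r)}\le qr/m$, or zero if there is no such $r$. With $V$ the number of rejected true nulls, $\FDP=V/\max(R,1)$ and $\FDR=\E[\FDP]$.

\begin{theorem}[Consistency threshold for $z$-tests]\label{thm:z}
Let $m\ge2$. Suppose the true nulls have valid $z$-tests whose statistics form a log-concave vector. The other $p$-values are arbitrary. Then
\begin{equation}\label{eq:zupper}
 \FDR\le u\{1+\log(1/u)\},\qquad u=\min\{1,Cq\sqrt{\log m}\}.
\end{equation}
Conversely, for $m^{-c}\le q<1$ there is an even log-concave density on $\R^m$ under which all $m$ two-sided $z$-tests are valid and, with every null true,
\begin{equation}\label{eq:zlower}
 \FDR\ge1-\exp\{-cq\sqrt{\log m}\}.
\end{equation}
Hence, along any sequence of pairs $(m,q)$ with $m\to\infty$, the worst-case FDR tends to zero if and only if $q\sqrt{\log m}\to0$.
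\end{theorem}

\begin{proof}[Proof of \eqref{eq:zupper}]
We use the linking argument of \citet[Theorem~1]{Su}. If $\FDP\ge x>0$, then $V\ge xR$ true-null $p$-values are at most $qR/m$. The Simes statistic of the true nulls is then at most $q/x$. Corollary~\ref{cor:simes} gives $\Prob(\FDP\ge x)\le\min(1,u/x)$. Integrate over $0<x\le1$.
\end{proof}

The lower bound is built in two stages. We first construct a vector whose exponential averages exceed their means on many disjoint events. Independent noise then converts exponential averages into exceedance counts. The construction has a parameter $J$, which equals one for $z$-tests and will be large in Section~\ref{sec:general}.

\subsection{A partition function truncated at many temperatures}

Let $k\ge k_0$ and $1\le J\le c_0k$ be integers. Put
\[
 n=k(J+1),\qquad \mathcal T=\{e^{iC_0/\sqrt k}:i=0,1,\ldots\}\cap[1,e^J],
\]
so that $|\mathcal T|\ge J\sqrt k/C_0$. The absolute constants $c_0,C_0$ are fixed in Appendix~\ref{app:events}, and $k_0$ is increased as needed. Let $\mu$ be the uniform law on the box in $\R^n$ given by $|g_{jl}|\le e^{-j}$, $0\le j\le J$, $1\le l\le k$. With $\omega(t)=\log(1+e^{-2t})$, define
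\[
 \Psi_\beta(g)=\sum_{j,l}\omega(\beta|g_{jl}|),\qquad
 Q_\beta(g)=\sum_{j,l}\frac{(\beta g_{jl})^2}{\cosh^2(\beta g_{jl})} .
\]
These functions describe the partition function of $n$ independent signs:
\begin{equation}\label{eq:partition}
 \sum_{a\in\{-1,1\}^n}e^{\beta\langle a,g\rangle}=\exp\{\beta\|g\|_1+\Psi_\beta(g)\}.
\end{equation}
Moreover, $Q_\beta(g)$ is the variance of $\beta\langle a,g\rangle$ when $a$ is drawn with weights proportional to the summands.

\begin{lemma}[Disjoint upper deviations]\label{lem:events}
There are a number $p\in[e^{-Ck},1]$ and numbers $\psi(\beta)\in[\min\Psi_\beta,\max\Psi_\beta]$, $1\le\beta\le e^J$, with the following properties. Write $W_\beta=\Psi_\beta-\psi(\beta)$. For every $\beta\in\mathcal T$,
\begin{equation}\label{eq:frozen}
 \E_\mu\min(1,e^{W_\beta})\le Cp\beta ,
\end{equation}
and the event
\[
 A_\beta=\{W_\beta\ge0,\ \ Q_\beta\le Ck,\ \ W_{\beta'}<0\text{ for all }\beta'\in\mathcal T\setminus\{\beta\}\}
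\]
has $\mu(A_\beta)\ge cp\beta$. If $J=1$, then $\psi$ and its first two derivatives are bounded by $Ck$.
\end{lemma}

The extrema are taken over the box, and the proof is in Appendix~\ref{app:events}. The two estimates say that the mean of the capped partition function is, up to a constant, already accounted for by the event on which the cap is reached. Such domination by the largest values is familiar from the frozen phase of the random energy model \citep{Derrida}. The point here is that a cap on a partition function is a convex constraint, so it can be imposed at every $\beta\in\mathcal T$ without losing log-concavity.

\begin{proposition}\label{prop:core}
For each $T\ge5k$ there are a centrally symmetric log-concave vector $x=(x_a)_{a\in\{-1,1\}^n}$, a number $\varepsilon>0$ and a function $\Lambda$ on $[1,e^J]$ with the following properties.
\begin{enumerate}
\item[(i)] The $x_a$ are identically distributed and $|x_a|\le T$. They satisfy $\E e^{\beta x_a}\le e^{\Lambda(\beta)}$ for $\beta\in\mathcal T$, and $\E e^{tx_a}\le e^{nt^2}$ for $|t|\le2/3$.
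\item[(ii)] There are disjoint events $\Omega_\beta$, $\beta\in\mathcal T$, determined by $x$, each of probability at least $c\varepsilon$. On $\Omega_\beta$ there is a number $\bar x$ such that
\[
 2^{-n}\sum_ae^{\beta x_a}\one\{|x_a-\bar x|\le C\sqrt k/\beta\}\ge\frac c\varepsilon\,e^{\Lambda(\beta)} .
\]
\item[(iii)] The number $\varepsilon$ is continuous in $T$ and tends to zero as $T\to\infty$. At $T=5k$ it lies in $[e^{-Ck},e^{-k/2}]$.
\item[(iv)] If $J=1$ and $T=5k$, then $\Lambda$ and its first two derivatives are bounded by $Ck$.
\end{enumerate}
\end{proposition}

\begin{proof}
On the box define
\[
 N_0(g)=\|g\|_1+\max_{\beta\in\mathcal T}\frac{(W_\beta(g))_+}{\beta},\qquad N(y,g)=|y|+N_0(g),\quad y\in\R .
\]
By \eqref{eq:partition}, each function $\|g\|_1+W_\beta/\beta$ is convex, and so $N$ is convex. Also $\|g\|_1\le2k$, and $W_\beta\le2k\beta$ because $\omega$ is $1$-Lipschitz. Thus $0\le N_0\le4k$. Give $(y,g)$ the log-concave law
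\[
 Z^{-1}e^{-3N/4}\,\one\{N\le T\}\,dy\,\mu(dg),
\]
whose normalizing constant satisfies $e^{-3k}\le Z\le3$. Set
\[
 x_a=y+\langle a,g\rangle,\qquad \varepsilon=pe^{-3T/4}/Z .
\]
Property (iii) follows. The vector $x$ determines $(y,g)$, and $|x_a|\le N\le T$. The law of $(y,g)$ is invariant under each coordinate sign change, so $x$ is symmetric with identically distributed coordinates.

Given the $|g_{jl}|$, the signs of $g$ are uniform and independent of $y$, and $y$ has a truncated Laplace law. For $|t|\le2/3$ this gives $\E e^{tx_a}\le e^{nt^2/2}/\{1-(4t/3)^2\}\le e^{nt^2}$.

Let $z_\beta=2^{-n}e^{\beta T+\psi(\beta)}$ for $1\le\beta\le e^J$. For $\beta\in\mathcal T$, \eqref{eq:partition} and the definition of $N$ give
\begin{equation}\label{eq:cap}
 2^{-n}\sum_ae^{\beta x_a}\le z_\beta\,e^{\beta(N-T)}\min(1,e^{W_\beta}),
\end{equation}
with equality when $y\ge0$ and $g\in A_\beta$. For fixed $g$ and each sign of $y$, use $N$ as the variable of integration. By \eqref{eq:frozen},
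\[
 \E e^{\beta x_a}\le\frac{2z_\beta e^{-3T/4}}{Z(\beta-3/4)}\,\E_\mu\min(1,e^{W_\beta})\le C\varepsilon z_\beta .
\]
Define $e^{\Lambda(\beta)}$ to be the right side. This proves (i), and (iv) follows from (iii) and Lemma~\ref{lem:events}.

Finally let $\Omega_\beta=\{g\in A_\beta,\ y\ge0,\ T-1/\beta\le N\le T\}$. These events are disjoint, and each has probability at least $e^{-3T/4}\mu(A_\beta)/(Z\beta)\ge c\varepsilon$. On $\Omega_\beta$ the left side of \eqref{eq:cap} is at least $z_\beta/e$. Let $\bar x$ be the mean of the $x_a$ with weights $e^{\beta x_a}$. Their weighted variance is $Q_\beta/\beta^2\le Ck/\beta^2$. By Chebyshev's inequality, half of the weight lies within $C\sqrt k/\beta$ of $\bar x$. This proves (ii).
\end{proof}

\subsection{From exponential averages to rejections}

Let $\xi$ be independent of $x$, with an even log-concave density. Let $F$ be a reference law under which the two-sided test of $x_a+\xi$ is valid. The conditional mean fraction of exceedances at $v$ is
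\[
 G_x(v)=2^{-n}\sum_a\Prob(x_a+\xi>v\mid x).
\]
The next lemma uses independent blocks to raise the level, as in \citet[Appendix~S7.2]{Wei}.

\begin{lemma}\label{lem:rep}
Suppose that, with probability at least $\lambda\varepsilon$, there is a threshold $v=v(x)$ with
\begin{equation}\label{eq:witness}
 G_x(v)\ge\max\Big\{\frac{c_1}{\varepsilon}\,(1-F(v)),\ e^{-C_1n}\Big\}.
\end{equation}
Put $C_2=\max(16,C_1,8/c_1)$. If $C_2\varepsilon\le q<1$ and $m\ge e^{C_2n}q/\varepsilon$, there is an even log-concave density on $\R^m$, with every marginal equal to the law of $x_a+\xi$, whose two-sided tests satisfy
\[
 \Prob\{\Simes(P)\le q\}\ge1-\exp\{-\lambda q/(4C_2)\}.
\]
\end{lemma}

\begin{proof}
Take $\ell=\lfloor q/(C_2\varepsilon)\rfloor$ independent copies of $x$. From each copy form a block by listing every coordinate $\lfloor m/(2^n\ell)\rfloor$ times and adding independent copies of $\xi$. The block size $m_1$ satisfies $m_1\ge m/(2\ell)\ge8e^{C_1n}$. Fill any remaining coordinates with independent variables having the same marginal law. The resulting vector has an even log-concave density.

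Condition on a copy of $x$ satisfying \eqref{eq:witness}. The number $r$ of statistics above $v$ in its block has mean $m_1G_x(v)\ge8$ and variance at most its mean. So $r\ge m_1G_x(v)/2$ with conditional probability at least $1/2$. These $r$ tests have $p$-values at most $2(1-F(v))$, and then
\[
 \Simes(P)\le\frac{2m(1-F(v))}{r}\le\frac{8\ell\varepsilon}{c_1}\le q .
\]
The rejection probability is thus at least $1-(1-\lambda\varepsilon/2)^\ell$, and $\ell\ge q/(2C_2\varepsilon)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:zlower}]
Take $J=1$ and $T=5k$, so that $n=2k$. Appendix~\ref{app:noise} constructs $\sigma>0$ and a noise variable $\xi$ with two properties. The test with $F(v)=\Phi(v/\sigma)$ is valid, and \eqref{eq:witness} holds with absolute constants on $\Omega_\beta$ for every $\beta\in\mathcal T\cap[2,5/2]$. There are at least $c\sqrt k$ such $\beta$, so $\lambda=c\sqrt k$ is permitted.

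Choose $k$ to be the integer part of a small constant times $\log m$. By Proposition~\ref{prop:core}(iii), the conditions of Lemma~\ref{lem:rep} hold when $m$ is large and $q\ge m^{-c}$. Dividing all statistics by $\sigma$ gives $z$-tests. For bounded $m$, independent standard normals have Simes size $q$ \citep{Simes}, which suffices after $c$ is decreased.
\end{proof}

\section{The exponent for arbitrary log-concave marginals}\label{sec:general}

Let $A_m(q)$ be the supremum of $\Prob\{\Simes(P)\le q\}$ over all log-concave vectors in $\R^m$ and all valid tests of the kind described in Section~\ref{sec:max}. Recall that $L=2+\log m$.

\begin{theorem}[Three-quarter power law]\label{thm:general}
For all $m\ge1$ and $0<q<1$,
\begin{equation}\label{eq:general}
 1-\exp\{-cqL^{3/4}\}\ \le\ A_m(q)\ \le\
 Cq\left\{L^{3/4}(\log L)^{1/4}+L\sqrt{\frac{\log L}{\log(1/q)}}\right\}.
\end{equation}
The lower bound holds already for exact two-sided tests under even log-concave densities. In particular, for $q\le\exp(-\sqrt{L\log L})$,
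\[
 cL^{3/4}\le\frac{A_m(q)}q\le CL^{3/4}(\log L)^{1/4}.
\]
\end{theorem}

\subsection{Using the full range of temperatures}

A polynomial tail resembles an exponential tail of any rate on a suitable window. This lets one noise law serve every $\beta\in\mathcal T$.

\begin{proof}[Proof of the lower bound]
Let $\xi$ have density proportional to $(2k-|s|)_+^{k-1}$, and let $F$ be the distribution function of $x_a+\xi$. Write $t=2k-s$. For every $s\in\R$ and $\beta\ge1$,
\begin{equation}\label{eq:poly}
 \Prob(\xi>s)\le\frac12\Big(\frac{t_+}{2k}\Big)^k\le\frac12(2\beta)^{-k}e^{\beta t-k}=:E_\beta(s).
\end{equation}
If $|\beta t-k|\le C\sqrt k$, then $0<t<2k$ and the first inequality is an equality. The second then loses only a constant factor, since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$.

On $\Omega_\beta$ take $v=\bar x+2k-k/\beta$. By \eqref{eq:poly} and Proposition~\ref{prop:core}(i),
\[
 1-F(v)\le E_\beta(v)e^{\Lambda(\beta)}.
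\]
For each $a$ counted in Proposition~\ref{prop:core}(ii), the point $s=v-x_a$ has $|\beta t-k|\le C\sqrt k$. Hence
\[
 G_x(v)\ge\frac c\varepsilon\,E_\beta(v)e^{\Lambda(\beta)} .
\]
A single such $a$ gives $G_x(v)\ge c\,2^{-n}(2\beta)^{-k}e^{-C\sqrt k}\ge e^{-Cn}$. Thus \eqref{eq:witness} holds on every $\Omega_\beta$, and we may take $\lambda=cJ\sqrt k$.

Let $J=\lfloor c_0k\rfloor$, so that $\lambda\ge ck^{3/2}$ and $n\le Ck^2$. By Proposition~\ref{prop:core}(iii), we can choose $T$ so that $\varepsilon$ is the smaller of $q/C_2$ and its value at $T=5k$. Then $q/\varepsilon\le e^{Ck}$, and Lemma~\ref{lem:rep} applies whenever $m\ge e^{Ck^2}$. Take $k$ of order $\sqrt{\log m}$. Independent normals again cover bounded $m$.
\end{proof}

\subsection{Why the exponent stops at three quarters}

In the construction, $\Omega_\beta$ is a slab of thickness $1/\beta$. To give all slabs the same probability, $\mu(A_\beta)$ must grow in proportion to $\beta$. It starts from $e^{-O(k)}$, which forces $J=O(k)$. The upper bound shows that a restriction of this kind holds for every log-concave law. Once a test contributes to rejections at a scale where its hazard grows quickly, its log hazard can increase only by a limited amount before its exceedances become negligible.

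We use a standard fact related to the inequality of \citet{Berwald}. Let $\zeta$ be a concave function that is almost surely nonnegative under a log-concave law. By Pr\'ekopa's theorem $S(u)=\Prob(\zeta\ge u)$ is log-concave, and $S(0)=1$. Therefore
\begin{equation}\label{eq:berwald}
 S(u)\le S(1)^u\quad(u\ge1),\qquad S(u)\ge S(1)^u\quad(0<u\le1).
\end{equation}

\begin{proof}[Proof of the upper bound]
By Section~\ref{sec:reduce} we may assume that the tests are right-sided. We may also assume that $q$ is below an absolute constant. We prove that, for every integer $w$ with $1\le w\le L$ and $20e^w\le h$,
\begin{equation}\label{eq:w}
 \Prob\{\Simes(P)\le q\}\le\frac Ch\left\{L\sqrt{\frac{\log L}{w}}+\sqrt{L(w+\log L)}\right\}.
\end{equation}
The choice $w=\lfloor\min\{\sqrt{L\log L},\,\log(h/20)\}\rfloor$ then gives \eqref{eq:general}.

\paragraph{Depths.}
Put $b^*=\log h+L$. The convex event $\{\max_iY_i\le b^*\}$ fails with probability at most $me^{-b^*}\le1/h$. Let $\nu$ be the law of $X$ conditioned on this event. Then $\nu$ is log-concave, $\nu(Y_i>b)\le2e^{-b}$, and $\Prob(\cdot)\le\nu(\cdot)+1/h$. Define
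\[
 d_i=v_i(b^*)-X_i,\qquad \delta_i(b)=v_i(b^*)-v_i(b).
\]
Under $\nu$ each depth $d_i$ is nonnegative, and $\{Y_i>b\}=\{d_i<\delta_i(b)\}$. For $b\le b^*-1$, monotonicity and concavity of $v_i$ give $e^{-\gamma_i(b)}\le\delta_i(b)\le(b^*-b)e^{-\gamma_i(b)}$. Hence
\begin{equation}\label{eq:depth}
 \delta_i(b)\le L\,e^{-\{\gamma_i(b)-\gamma_i(b')\}}\,\delta_i(b'),\qquad b\in\mathcal L,\ 1\le b'\le b .
\end{equation}

\paragraph{Four classes of pairs.}
Let $\tau=\log(4L^3)$. For $b\in\mathcal L$ we have $b-w\ge1$. Call the pair $(i,b)$ \emph{flat} if $\gamma_i(b)-\gamma_i(b-w)\le\tau$, and \emph{steep} otherwise. Say that the pair \emph{occurs} if $Y_i>b+1$. Put $n_b=\lceil hme^{-b}/2\rceil$, and let $E_b$ be the event that at least $n_b$ steep pairs occur at scale $b$. A steep pair is \emph{active} if
\[
 \nu(E_b\cap\{Y_i>b\})\ge e^{-b}/L ,
\]
and \emph{inactive} otherwise. If test $i$ has an active pair, let $l_i$ be the smallest scale of such a pair. An active pair is \emph{early} if $\gamma_i(b)-\gamma_i(l_i)\le w+\tau$, and \emph{late} otherwise. The four classes (flat, inactive, early and late) are deterministic.

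By \eqref{eq:count}, a rejection implies one of the following at some $b\in\mathcal L$:
\begin{enumerate}
\item[(a)] at least $hme^{-b}/2$ flat pairs occur;
\item[(b)] $E_b$ holds and at least $n_b/2$ inactive pairs occur;
\item[(c)] at least $hme^{-b}/4$ early pairs occur;
\item[(d)] a late pair occurs.
\end{enumerate}

\paragraph{Flat, inactive and early pairs.}
For a fixed $i$, take its largest flat scale $b$, remove the interval $[b-w,b]\cap\mathcal L$, and repeat. This covers the flat scales by at most $2L/w$ disjoint intervals, each of cost at most $\sqrt{(w+1)(1+\tau)}$. By Theorem~\ref{thm:max}, event (a) has probability at most $Ch^{-1}L\sqrt{(\log L)/w}$.

By Markov's inequality, the $\nu$-probability of (b) at one scale is at most $(2/n_b)\,me^{-b}/L\le4/(hL)$. The sum over $\mathcal L$ is at most $4/h$.

The early scales of a test lie in one interval of cost at most $\sqrt{L(1+w+\tau)}$. By Theorem~\ref{thm:max}, event (c) has probability at most $Ch^{-1}\sqrt{L(w+\log L)}$.

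\paragraph{Late pairs.}
Fix $l\in\mathcal L$ such that $\mathcal G=\{i:l_i=l\}$ is nonempty. We first show that
\begin{equation}\label{eq:union}
 \nu(Y_i>l\text{ for some }i\in\mathcal G)\le10e^w/h\le1/2 .
\end{equation}
Since $\nu(E_l)>0$, at least $n_l$ pairs $(j,l)$ are steep. Let $\zeta$ be the mean of the $n_l$ smallest ratios $d_j/\delta_j(l)$ among these pairs. It is a minimum of affine functions of $X$, hence concave. It is nonnegative under $\nu$, and $\zeta<1$ on $E_l$.

For $i\in\mathcal G$, the log-concave law $\nu(\,\cdot\mid Y_i>l)$ gives $E_l$ probability at least $1/(2L)$. The first inequality in \eqref{eq:berwald} yields
\[
 \nu(\zeta\ge2L^2\mid Y_i>l)\le\Big(1-\frac1{2L}\Big)^{2L^2}\le e^{-L}.
\]
By a union bound over $i$, the part of the event in \eqref{eq:union} on which $\zeta\ge2L^2$ has probability at most $2me^{-l-L}\le2/h$.

If $\zeta<2L^2$, then at least $n_l/2$ steep pairs $(j,l)$ have $d_j<4L^2\delta_j(l)$. For a steep pair, \eqref{eq:depth} gives $4L^2\delta_j(l)\le\delta_j(l-w)$. These tests therefore have $Y_j>l-w$. Markov's inequality gives
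\[
 \nu(\zeta<2L^2)\le\frac{2}{n_l}\cdot2me^{w-l}\le\frac{8e^w}h ,
\]
and \eqref{eq:union} follows.

Now consider the concave function $\zeta'=\min_{i\in\mathcal G}d_i/\delta_i(l)$. The event in \eqref{eq:union} is $\{\zeta'<1\}$. The second inequality in \eqref{eq:berwald} gives
\[
 \nu(\zeta'<u)\le-u\log(1-10e^w/h)\le20ue^w/h,\qquad0<u\le1 .
\]
If a late pair $(i,b)$ with $i\in\mathcal G$ occurs, \eqref{eq:depth} shows that $\zeta'<Le^{-w-\tau}=e^{-w}/(4L^2)$. This has $\nu$-probability at most $5/(hL^2)$. Summing over $l$ bounds the $\nu$-probability of (d) by $5/h$. The four estimates together prove \eqref{eq:w}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The worst-case inflation of the Simes size can now be compared across four nested models. It is bounded for jointly Gaussian statistics \citep{Wei}. For log-concave statistics with valid $z$-tests it has order $\sqrt{\log m}$, throughout the range $m^{-c}\le q\le1/\sqrt{\log m}$. For general log-concave statistics it is $(\log m)^{3/4+o(1)}$ at small levels. Under arbitrary dependence it has order $\log m$. Our constants are large, and the examples are not meant to describe practical values of $m$.

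Three questions are left open. The first concerns $A_m(q)$ at moderate levels. Theorem~\ref{thm:general} and the harmonic bound place the threshold for uniform consistency with unrestricted marginals between $1/\log m$ and $(\log m)^{-3/4}$. Our argument needs a small level only in \eqref{eq:union}, where the whole family of tests must be unlikely to produce a large count. The second is whether the factor $(\log L)^{1/4}$ is necessary. The third concerns exactness. The $z$-tests in \eqref{eq:zlower} are valid, but their marginals are not exactly normal. For a log-concave vector with standard normal marginals, Corollary~\ref{cor:simes} applies, and we do not know whether a dimension-free bound holds.

\section*{Disclosure of generative AI use}
This paper was written by an AI model. Its proofs use no computer calculation and have not been formally verified.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
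\section*{Technical appendices}

\section{Proof of Lemma~\ref{lem:seq}}\label{app:seq}

Each summand is at most $2$, so we may assume $1+D\le\ell$. For an admissible sequence write $\rho(j)=\log\{\alpha(j+1)/\alpha(j)\}\le1$. If $j'\le j$ and $\Delta\ge g_j-g_{j'}$, then $1-\rho(j)\ge e^{-\Delta}\{1-\rho(j')\}$. Hence
\begin{equation}\label{eq:slope}
 \rho(j)\le\Delta+e^{-\Delta}\rho(j').
\end{equation}
From now on $\rho$ belongs to $\alpha$, and $\rho_j$ to $\alpha_j$.

\paragraph{The common sequence.}
Let $s(j)=\rho(j)_+\in[0,1]$. By \eqref{eq:slope}, $s(j+1)-s(j)\le g_{j+1}-g_j$. The increases of $s$ total at most $D$, so its total variation is at most $2D+1$. Since $1-e^{-s}\ge s/2$ on $[0,1]$, summation by parts gives
\[
 \sum_j\alpha(j+1)s(j)^2\le2\sum_j\{\alpha(j+1)-\alpha(j)\}s(j)\le2\{1+(2D+1)\}.
\]
By the Cauchy--Schwarz inequality and $\alpha\le1$,
\begin{equation}\label{eq:rise}
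 \sum_j\alpha(j+1)s(j)\le2\sqrt{\ell(1+D)} .
\end{equation}

\paragraph{The moving sequence.}
Let $r\ge1$ be an integer and $j\ge r$. Apply \eqref{eq:slope} to $\alpha_j$ with $\Delta=g_j-g_{j-r}$, and average over $j'=j-r,\ldots,j-1$. The sum of the $\rho_j(j')$ is
\[
 \log\frac{\alpha_j(j)}{\alpha_j(j-r)}\le\log2+\sum_{j'=j-r}^{j-1}s(j').
\]
It follows that
\[
 \rho_j(j)_+\le(g_j-g_{j-r})+\frac1r+s(j)+\sum_{j'=j-r}^{j-1}|s(j'+1)-s(j')| .
\]
For $j<r$ use $\rho_j(j)_+\le1$. Since $\alpha_j(j+1)-\alpha_j(j)\le2\alpha(j+1)\rho_j(j)_+$, \eqref{eq:rise} bounds the sum in the lemma by
\[
 2\Big\{r+rD+\frac\ell r+2\sqrt{\ell(1+D)}+r(2D+1)\Big\}.
\]
Take $r=\lceil\sqrt{\ell/(1+D)}\,\rceil$. \qed

\section{Proof of Lemma~\ref{lem:events}}\label{app:events}

We combine exponential tilting with a normal approximation, following the method of \citet{BahadurRao}. The Berry--Esseen theorem \citep[Section~XVI.5]{Feller} is used in this form. If independent centered summands are bounded by one and have total variance $s^2$, the distribution function of their sum is uniformly within $C/s$ of that of $N(0,s^2)$. When $s^2\asymp k$ and $k$ is large, every unit interval therefore has probability at most $C/\sqrt k$. Also, $[0,C_3]$ has probability at least $1/\sqrt k$ for a suitable absolute constant $C_3$.

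\paragraph{The tilts.}
Let $U$ be uniform on $[0,1]$. Under $\mu$, each summand of $\Psi_\beta$ with first index $j$ has the law of $\omega(tU)$, where $t=\beta e^{-j}$. Its variance is at most $C\min(t,1/t)$. For $j=\lfloor\log\beta\rfloor$ we have $t\in[1,e]$, and the variance is at least $c$. Thus $\Var_\mu\Psi_\beta\asymp k$, uniformly in $\beta\in[1,e^J]$.

Tilting $\mu$ by $\exp(\theta\Psi_\beta+\theta'\Psi_{\beta'})$, with $\theta,\theta'\in[0,1/2]$, preserves independence. Since $0\le\omega\le\log2$, it multiplies each coordinate density by a factor in $[1/2,2]$. Under every such tilt, therefore, $c_4k\le\Var\Psi_\beta\le C_4k$.

The relative entropy of the tilt by $e^{\theta\Psi_\beta}$ with respect to $\mu$ vanishes at $\theta=0$. Its derivative is $\theta$ times the tilted variance, so it lies between $c_4\theta^2k/2$ and $C_4\theta^2k/2$. Put $H=c_4k/8$ and require $c_0\le c_4/16$, so that $\log\beta\le H/2$. There is then a unique $\theta_\beta\in[\theta_0,1/2]$ at which the entropy equals $H-\log\beta$, where $\theta_0=\sqrt{c_4/(8C_4)}$. Let $\mu_\beta$ be this tilt, and set
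\[
 \psi(\beta)=\E_{\mu_\beta}\Psi_\beta,\qquad p=e^{-H}/\sqrt k .
\]
By construction,
\begin{equation}\label{eq:tilt}
 d\mu=\beta e^{-H}e^{-\theta_\beta W_\beta}\,d\mu_\beta .
\end{equation}

If $J=1$, the entropy and the tilted mean are $k$ times fixed smooth functions of $(\beta,\theta)$. The derivative of the entropy in $\theta$ is at least $c_4\theta_0k$ for $\theta\in[\theta_0,1/2]$. By the implicit function theorem the first two derivatives of $\beta\mapsto\theta_\beta$ are bounded. This gives the stated bounds on $\psi$.

\paragraph{One temperature.}
We have $e^{-\theta_\beta W}\min(1,e^W)\le e^{-\theta_0|W|}$ for all real $W$. Using \eqref{eq:tilt} and summing over unit intervals proves \eqref{eq:frozen}. Restricting \eqref{eq:tilt} to $0\le W_\beta\le C_3$ gives
\begin{equation}\label{eq:one}
 \mu(W_\beta\ge0)\ge e^{-C_3}p\beta .
\end{equation}

\paragraph{Two temperatures.}
For $\beta\ne\beta'$ let $\rho=\int\sqrt{d\mu_\beta\,d\mu_{\beta'}}$ and $d\bar\mu=\rho^{-1}\sqrt{d\mu_\beta\,d\mu_{\beta'}}$. Put $\bar W=(\theta_\beta W_\beta+\theta_{\beta'}W_{\beta'})/2$. Under the tilt $\bar\mu$, its variance is of order $k$. For the lower bound, note that $\omega(\beta|g_{jl}|)$ and $\omega(\beta'|g_{jl}|)$ both decrease in $|g_{jl}|$, so their covariance is nonnegative. By \eqref{eq:tilt} and the bound for unit intervals,
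\begin{equation}\label{eq:two}
 \mu(W_\beta\ge0,\,W_{\beta'}\ge0)\le\rho\sqrt{\beta\beta'}\,e^{-H}\,\E_{\bar\mu}\big[e^{-\bar W}\one\{\bar W\ge0\}\big]\le C\rho\,p\sqrt{\beta\beta'} .
\end{equation}
We claim that
\begin{equation}\label{eq:hellinger}
 \rho\le\exp\big[-c_5k\min\{1,\log^2(\beta'/\beta)\}\big].
\end{equation}
Assume $\beta<\beta'$. Put $j=\lfloor\log\beta\rfloor$, $t=\beta e^{-j}\in[1,e]$ and $t'=\beta'e^{-j}$. The affinity $\rho$ is a product over coordinates, and we keep only the $k$ factors with first index $j$. Let $f_1,f_2$ be the densities of $e^j|g_{j1}|$ under the two tilts. They lie in $[1/2,2]$, so
\[
 1-\int_0^1\sqrt{f_1f_2}\ge c\int_0^1\Big(\log\frac{f_1}{f_2}\Big)^2\ge c\Var\{\theta_\beta\,\omega(tU)-\theta_{\beta'}\,\omega(t'U)\}.
\]
As $t'\to\infty$, $\omega(t'U)\to0$ in $L^2$. The variance is therefore at least $c$ when $t'$ exceeds an absolute constant $t_1$. For $t'\le t_1$, write the random variable as
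\[
 (\theta_\beta-\theta_{\beta'})\,\omega(tU)-\theta_{\beta'}(t'-t)\,\chi(U),\qquad
 \chi(u)=\frac{\omega(t'u)-\omega(tu)}{t'-t}.
\]
The function $\chi$ extends continuously to $t'=t$ as $u\,\omega'(tu)$. The three functions $1$, $\omega(tu)$ and $\chi(u)$ are linearly independent on $[0,1]$. Indeed, a linear relation would extend to $[0,\infty)$ by analyticity. At infinity, $1$, $\omega(tu)$ and either $\omega(t'u)$ or $u\,\omega'(tu)$ have different orders of magnitude. By compactness of $\{1\le t\le e,\ t\le t'\le t_1\}$, the covariance matrix of $(\omega(tU),\chi(U))$ is uniformly positive definite. The variance is thus at least $c(t'-t)^2\ge c\log^2(\beta'/\beta)$. This proves \eqref{eq:hellinger}.

\paragraph{Completion.}
For $\beta\in\mathcal T$, \eqref{eq:two} and \eqref{eq:hellinger} give
\[
 \sum_{\beta'\in\mathcal T\setminus\{\beta\}}\mu(W_\beta\ge0,\,W_{\beta'}\ge0)
 \le Cp\beta\Big\{\sum_{i\ge1}e^{-c_5C_0^2i^2}+|\mathcal T|\,e^{J/2-c_5k}\Big\},
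\]
with constants that do not depend on $c_0$ or $C_0$. Choose $C_0$ large, then $c_0\le\min(c_5,c_4/16)$, and then $k_0$ large. The sum is then at most a third of the right side of \eqref{eq:one}.

The summands of $Q_\beta$ are independent and lie in $[0,1]$. Their means are at most $C\min(t,1/t)$, with $t=\beta e^{-j}$. Hence $\E_\mu e^{Q_\beta}\le e^{Ck}$. For a large enough constant $C'$, the probability $\mu(Q_\beta>C'k)$ is also at most a third of the right side of \eqref{eq:one}. Subtracting both terms from \eqref{eq:one} proves $\mu(A_\beta)\ge cp\beta$. \qed

\section{The noise law for $z$-tests}\label{app:noise}

Take $J=1$ and $T=5k$ in Proposition~\ref{prop:core}. Put $\sigma^2=Bk$. Here $B$ is an absolute constant so large that $6/B\le\bar\Phi(5)$ and that $T$, $|\Lambda|$, $|\Lambda'|$ and $|\Lambda''|$ are at most $\sigma^2/100$. A small absolute constant $\eta>0$ is chosen below, and $k$ is then taken large. Define
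\[
 \Gamma(\beta)=\tfrac12\sigma^2\beta^2-\Lambda(\beta),\qquad
 f_0(s)=\one\{|s|\le2.6\,\sigma^2\}\,\min\Big\{\frac38e^{-3|s|/4},\ \frac\eta\sigma\min_{1\le\beta\le e}e^{\Gamma(\beta)-\beta|s|}\Big\}.
\]
The function $f_0$ is even and log-concave. Since $\Gamma\ge0.49\sigma^2$, the second entry of the minimum exceeds one for $|s|\le\sigma^2/10$. So $1/2\le\int f_0\le1$. Let $\xi$ have density proportional to $f_0$. This density lies between $f_0$ and $2f_0$.

\paragraph{Validity.}
Let $X=(x_a+\xi)/\sigma$. By symmetry it suffices to prove $\Prob(X>u)\le\bar\Phi(u)$ for $u\ge0$. Comparison with the Laplace density gives $\E e^{t\xi}=1+\E[\cosh(t\xi)-1]\le1+Ct^2$ for $|t|\le2/3$. With Proposition~\ref{prop:core}(i) and $n=2k$,
\begin{equation}\label{eq:mgf}
 \E e^{t\sigma X}\le e^{3kt^2}\quad(|t|\le2/3),\qquad\text{and hence}\quad\Var X\le6/B .
\end{equation}
We treat five ranges of $u$.
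\begin{enumerate}
\item For $0\le u\le1$, unimodality and Chebyshev's inequality give $\Prob(|X|\le u)\ge u\,\Prob(|X|\le1)\ge0.8u\ge2\Phi(u)-1$.
\item For $1\le u\le5$, Chebyshev's inequality gives $\Prob(X>u)\le6/B\le\bar\Phi(u)$.
\item For $5\le u\le\sigma$, take $t=2u/(3\sigma)$ in \eqref{eq:mgf}. This gives $\Prob(X>u)\le e^{-0.65u^2}$, which is at most $\bar\Phi(u)$ by the Mills bound $\bar\Phi(u)\ge u(1+u^2)^{-1}e^{-u^2/2}/\sqrt{2\pi}$.
\item For $\sigma\le u\le e\sigma$, choose $\beta\in\mathcal T$ with $|\beta\sigma-u|\le C$. For all real $s$ we have $\Prob(\xi>s)\le(2\eta/\sigma)e^{\Gamma(\beta)-\beta s}$. Proposition~\ref{prop:core}(i) then gives
\[
 \Prob(X>u)\le\frac{2\eta}\sigma\,e^{\sigma^2\beta^2/2-\beta\sigma u}\le\frac{C\eta}{u}\,e^{-u^2/2}.
\]
By the same Mills bound, this is at most $\bar\Phi(u)$ once $\eta$ is small.
\item For $u>e\sigma$ the probability is zero, since $X\le2.61\sigma$.
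\end{enumerate}

\paragraph{Exceedances.}
Let $\beta\in\mathcal T\cap[2,5/2]$ and $|s-\Gamma'(\beta)|\le C\sqrt k+1$. For large $k$ we have $|s-\beta\sigma^2|\le0.02\sigma^2$. In particular $0<s<2.6\sigma^2$. Also $\Gamma(\beta)-\beta s\le-3s/4$, because $(\beta-0.75)(\beta-0.02)\ge\beta^2/2+0.01$ for $\beta\ge2$. Since $\Gamma''\ge\sigma^2/2$,
\[
 \min_{1\le\beta'\le e}\{\Gamma(\beta')-\beta's\}\ge\Gamma(\beta)-\beta s-\frac{(s-\Gamma'(\beta))^2}{\sigma^2}.
\]
These facts give $f_0(s)\ge(c/\sigma)e^{\Gamma(\beta)-\beta s}$. Integrating over $[s,s+1]$,
\[
 \Prob(\xi>s)\ge\frac c\sigma\,e^{\Gamma(\beta)-\beta s}\qquad\text{whenever }|s-\Gamma'(\beta)|\le C\sqrt k .
\]
On $\Omega_\beta$ take $v=\bar x+\Gamma'(\beta)$. By Proposition~\ref{prop:core}(ii),
\[
 G_x(v)\ge\frac{c}{\varepsilon\sigma}\,e^{\sigma^2\beta^2/2-\beta v}\ge\frac c\varepsilon\,\bar\Phi(v/\sigma).
\]
The last inequality comes from integrating $e^{-z^2/2}\le e^{\sigma^2\beta^2/2-\sigma\beta z}$ over $z>v/\sigma$. The middle expression is also at least $e^{-Ck}$, since $v\le3\sigma^2$ and $\varepsilon\le1$. Thus \eqref{eq:witness} holds with $F(v)=\Phi(v/\sigma)$. \qed

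\begin{thebibliography}{99}

\bibitem[Acciaio et~al.(2013)]{Acciaio}
B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, W.~Schachermayer and J.~Temme (2013).
A trajectorial interpretation of Doob's martingale inequalities.
\emph{Annals of Applied Probability} \textbf{23}, 1494--1505.

\bibitem[Bahadur and Ranga Rao(1960)]{BahadurRao}
R.~R. Bahadur and R.~Ranga Rao (1960).
On deviations of the sample mean.
\emph{Annals of Mathematical Statistics} \textbf{31}, 1015--1027.

\bibitem[Benjamini and Hochberg(1995)]{BH}
Y.~Benjamini and Y.~Hochberg (1995).
Controlling the false discovery rate: a practical and powerful approach to multiple testing.
\emph{Journal of the Royal Statistical Society, Series B} \textbf{57}, 289--300.

\bibitem[Benjamini and Yekutieli(2001)]{BY}
Y.~Benjamini and D.~Yekutieli (2001).
The control of the false discovery rate in multiple testing under dependency.
\emph{Annals of Statistics} \textbf{29}, 1165--1188.

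\bibitem[Berwald(1947)]{Berwald}
L.~Berwald (1947).
Verallgemeinerung eines Mittelwertsatzes von J.~Favard f\"ur positive konkave Funktionen.
\emph{Acta Mathematica} \textbf{79}, 17--37.

\bibitem[Blier-Wong and Wang(2024)]{BlierWongWang}
C.~Blier-Wong and R.~Wang (2024).
Improved thresholds for e-values. arXiv:2408.11307.

\bibitem[Borell(1974)]{Borell}
C.~Borell (1974).
Convex measures on locally convex spaces.
\emph{Arkiv f\"or Matematik} \textbf{12}, 239--252.

\bibitem[Chi et~al.(2022)]{CRW}
Z.~Chi, A.~Ramdas and R.~Wang (2022).
Multiple testing under negative dependence. arXiv:2212.09706.

\bibitem[Derrida(1981)]{Derrida}
B.~Derrida (1981).
Random-energy model: an exactly solvable model of disordered systems.
\emph{Physical Review B} \textbf{24}, 2613--2626.

\bibitem[Dobriban(2026)]{Dobriban}
E.~Dobriban (2026).
The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

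\bibitem[Feller(1971)]{Feller}
W.~Feller (1971).
\emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem[Hommel(1983)]{Hommel}
G.~Hommel (1983).
Tests of the overall hypothesis for arbitrary dependence structures.
\emph{Biometrical Journal} \textbf{25}, 423--430.

\bibitem[Lei(2026)]{Lei}
L.~Lei (2026).
How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.

\bibitem[Lyu and Wang(2026)]{LyuWang}
C.~Lyu and R.~Wang (2026).
On the false discovery rate of one-sided $p$-values under Gaussian dependence. arXiv:2611.19589.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
A.~Pr\'ekopa (1973).
On logarithmic concave measures and functions.
\emph{Acta Scientiarum Mathematicarum (Szeged)} \textbf{34}, 335--343.

\bibitem[Sarkar(1998)]{Sarkar}
S.~K. Sarkar (1998).
Some probability inequalities for ordered $\mathrm{MTP}_2$ random variables: a proof of the Simes conjecture.
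\emph{Annals of Statistics} \textbf{26}, 494--504.

\bibitem[Shang and Guo(2026)]{ShangGuo}
Z.~Shang and W.~Guo (2026).
A dimension-free bound on the FDR of the Benjamini--Hochberg procedure under slowly decaying Gaussian correlations. arXiv:2611.32898.

\bibitem[Simes(1986)]{Simes}
R.~J. Simes (1986).
An improved Bonferroni procedure for multiple tests of significance.
\emph{Biometrika} \textbf{73}, 751--754.

\bibitem[Su(2018)]{Su}
W.~J. Su (2018).
The FDR-linking theorem. arXiv:1812.08965.

\bibitem[Wei(2026)]{Wei}
Z.~Wei (2026).
Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

\bibitem[Zhang(2026)]{Zhang}
X.~Zhang (2026).
Exact Simes inequalities for two-sided Gaussian tests. arXiv:2611.02513.

\bibitem[Zhang et~al.(2020)]{TFisher}
H.~Zhang, T.~Tong, J.~Landers and Z.~Wu (2020).
TFisher: a powerful truncation and weighting procedure for combining $p$-values.
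\emph{Annals of Applied Statistics} \textbf{14}, 178--201.

\end{thebibliography}
\end{document}
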